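# The Cost of Learning the Central Subspace under Weak Common Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching on reduced covariates requires the treatment groups to overlap only after the dimension reduction. Its root-$n$ theory, however, takes the central subspace as known. We ask how accurately the causal effect can be estimated when the subspace must be learned and no other overlap is available. For Gaussian control covariates, and for a nonparametric class containing them, the minimax rate is exactly $(p\log n/n)^{1/2}$, where $p$ is the number of covariates. Separating the groups by a distance $D$ multiplies this rate by only $D$, up to logarithms. For control covariates on any convex body, the error is at most of order $n^{-1/2}\log n$, even if the groups have disjoint supports. Uniform root-$n$ estimation already fails for uniform distributions on two fixed polygons. The upper bounds rest on two sharp extrapolation inequalities for multi-index functions, which need neither smooth link functions nor a lower bound on the angles between subspaces.

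**Key words and phrases:** Causal inference; Central subspace; Common support condition; Minimax rate; Optimal transport

## 1 Introduction

A causal analysis of observational data compares treated and control subjects with similar covariates. This requires the covariate distributions of the two groups to overlap, which becomes restrictive as covariates are added (D'Amour et al., 2021). Luo and Zhu (2017) proposed to match on the reduced covariates given by sufficient dimension reduction (SDR). They observed that only these need to overlap, and called this the weak common support condition. Their convergence rates are derived with the central subspace known.

Under weak common support, knowledge of the subspace has a special role. The treated subjects may lie where there are no controls, and the subspace determines which controls they are comparable to. Two candidate subspaces may both overlap and both fit the control outcomes, while pairing the treated subjects with different controls. It is therefore natural to ask whether the weak common support condition still supports root-$n$ estimation when the subspace is unknown.

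In this article we show that it does not, and we determine the loss. For fixed $p$, smooth links and Gaussian controls, the worst-case errors are as follows. The first three entries follow from standard arguments.

| | Subspace known | Subspace unknown |
|---|---|---|
| Strong common support | $n^{-1/2}$ | $n^{-1/2}$ |
| Weak common support | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |

When $p$ grows, the last entry becomes $(p\log n/n)^{1/2}$. The estimator attaining it does not know either covariate distribution. It needs neither the linearity condition nor a link strong enough for the subspace to be estimated consistently.

Section 2 gives the framework and reviews related work. Section 3 proves the extrapolation inequalities, and Section 4 constructs the estimator. Section 5 gives the upper and lower bounds, and Section 6 discusses what remains open.

## 2 A review of literature

### 2.1 Potential outcomes and weak common support

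We condition on the treatment labels $T$ and observe $n\ge3$ independent subjects in each group. Let $P$ and $Q$ be the laws of $X\in\mathbb R^p$ among the controls and the treated, with empirical versions $\mathbb P_n$ and $\mathbb Q_n$. The control data are $(X_i,Y_i)$, $i\le n$. For a measure $\mu$, write $\mu f=\int f\,d\mu$, and let $\mu_\beta$ be its image under $x\mapsto\beta'x$.

Let $f(x)=E\{Y(0)\mid X=x\}$. Under ignorability, the average causal effect among the treated is $E(Y\mid T=1)-\theta$, where $\theta=Qf$. The first term is estimated by a sample mean, so we study $\theta$.

Fix $d<p$ and $s>d/2$, and put $k=\lceil s\rceil$. Let $\mathbb V$ be the set of $p\times d$ matrices with orthonormal columns. Let $\mathcal G$ be the unit Hölder ball on $\mathbb R^d$: derivatives of order $0,\dots,k-1$ are bounded by one, and those of order $k-1$ are $(s-k+1)$-Hölder with constant one. Put $\mathcal F_\beta=\{g(\beta'x):g\in\mathcal G\}$.

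**Assumption 1.** The outcomes lie in $[-1,1]$, and $f\in\mathcal F_{\beta_0}$ for an unknown $\beta_0\in\mathbb V$.

**Assumption 2.** For a given $\kappa>1$, $Q_{\beta_0}\le\kappa P_{\beta_0}$.

By Bayes' theorem, Assumption 2 is the control-group half of Assumption 3 in Luo and Zhu (2017). Their smoothness condition corresponds to $s=3$, which here allows $d\le5$. By strong common support we mean $Q\le\kappa P$.

Some condition on the shape of $P$ is indispensable. Let $P$ be uniform on $[0,1]^2\cup[2,3]^2$ and $Q$ be uniform on $[0,1]\times[2,3]$, as in the classical examples without a central subspace (Cook, 1998). Both axes satisfy Assumption 2 with $\kappa=2$. If $g=0$ on $[0,1]$ and $g=c>0$ on $[2,3]$, then $g(x_1)$ and $g(x_2)$ agree under $P$ and differ by $c$ under $Q$. We therefore adopt the following.

**Assumption 3.** For some $L,D\ge1$ and a probability measure $\nu$, we have $L^{-1}\nu\le P\le L\nu$, and one of the following holds.

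* **(A)** $\nu$ has density $e^{-\Psi}$, where $\Psi$ is convex with $L$-Lipschitz gradient. Also $\nu(xx')\le LI_p$ and $Q(xx')\le D^2I_p$.
* **(B)** $\nu$ is uniform on a convex body $K$. Both $K$ and the support of $Q$ lie in the ball of radius $D$ about the origin.

The density of $P$ need not be continuous, and $Q$ may be singular with respect to $P$. Under (A), constants $c,C$ depend only on $(d,s,\kappa,L)$. Under (B), they may also depend on $(K,p,D)$. We write $\|F\|=(\nu F^2)^{1/2}$, and $\|\cdot\|_n$ for the root mean square over the controls.

### 2.2 Estimation with limited overlap

Overlap in a summary that is sufficient for the outcome goes back to Hansen (2008). Luo, Zhu and Ghosh (2017) and Ghosh, Ma and de Luna (2021) obtain root-$n$ limits with estimated subspaces. These limits hold at a fixed, nondegenerate link, so they are compatible with our minimax lower bounds. Clivio et al. (2026) construct summaries that improve overlap, while assuming one-sided overlap of the full covariates. Cai et al. (2025) dispense with overlap by assuming that the outcome model can be extrapolated from any set of sufficient volume. Hölder multi-index models lack this property.

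Kalavasis, Zadik and Zampetakis (2024) prove extrapolation inequalities for polynomials. The work closest to Section 3 is Dong and Ma (2022), who bound a sum of two arbitrary functions of fixed blocks of covariates in $L^2(Q)$ by its norm in $L^2(P)$. Their Gaussian results assume equal marginals. Their constant diverges as the canonical correlation of the blocks tends to one, and this is the regime that matters when a subspace is estimated. Our bounds are in $L^1(Q)$, which suffices for causal effects, and are uniform over all pairs of subspaces.

Lemma 1 below is a variant of the transport inequality of Loeper (2006). The estimator combines minimax balancing weights (Kallus, 2020; Hirshberg and Wager, 2021) with the pairwise aggregation of Juditsky and Nemirovski (2018). Logarithmic losses over unions of convex models appear in Cai and Low (2004). Moment-matching priors are used by Lepski, Nemirovski and Spokoiny (1999).

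## 3 Extrapolation based on SDR

Fix $\beta,\gamma\in\mathbb V$ and a measure $\mu$ of mass at most one such that
$$\mu_\beta\le\kappa\nu_\beta,\qquad \mu_\gamma\le\kappa\nu_\gamma. \tag{1}$$
Let $F=f_1-f_2$, where $f_1=g_1(\beta'x)$ and $f_2=g_2(\gamma'x)$ belong to $L^2(\nu)$. The links are only assumed measurable. We show that if the two regressions nearly agree under $\nu$, they nearly agree under $\mu$.

Let $H$ be the null space of $\gamma'$, with orthogonal projection $\Pi_H$. For $0<\eta\le1$ define
$$\|F\|_{(\eta)}=\sup\{\nu(wF):\ \nu w^2\le1,\ \nu w^4\le1/\eta\}.$$
Then $\nu|F|\le\|F\|_{(\eta)}\le\|F\|$. This weaker norm will be needed to pass to the sample.

We use the following fact from optimal transport. Let $q>1$, and let $\varrho_0,\varrho_1$ be densities with equal mass and finite $q$th moments. There is an optimal map $\mathsf T$ between them for the cost $|u-v|^q$. The image of $\varrho_0$ under $\mathsf T_t=(1-t)\mathrm{id}+t\mathsf T$ has a density satisfying
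$$\varrho_t(\mathsf T_tu)\le\varrho_0(u)^{1-t}\varrho_1(\mathsf Tu)^t\quad\text{for }\varrho_0\text{-almost every }u. \tag{2}$$
Indeed, the approximate differential of $\mathsf T$ has nonnegative eigenvalues, so $\det\nabla\mathsf T_t\ge(\det\nabla\mathsf T)^t$. See McCann (1997), and Ambrosio, Gigli and Savaré (2008, Section 6.2 and the proof of Proposition 9.3.9). We also use Prékopa's theorem that marginals of log-concave densities are log-concave.

**Lemma 1.** *Let $\rho$ be an integrable log-concave function on $\mathbb R^d$. On a measure space of mass $m$, let $U$ and $U^*$ have densities at most $\rho$. Suppose $U-U^*=GZ$ for a fixed matrix $G$, and $\int|Z|^q\le W^q$. If $\phi\in C^1$ is bounded with bounded gradient and $0<b\le\infty$, then*
$$\Big|\int\{\phi(U)-\phi(U^*)\}\Big|\le\sup_a\int a\,|G'\nabla\phi|\,\rho+2\|\phi\|_\infty(W/b)^q.$$
*The supremum is over functions $0\le a\le b$ with $\int a^r\rho\le m^{1-r/q}W^r$ for $1\le r\le q$.*

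*Proof.* Put $\Sigma=GG'+\epsilon I$ and use the Euclidean norm $|\Sigma^{-1/2}v|$. Let $\mathsf T$ be the optimal map from the law $\mu_0$ of $U$ to that of $U^*$, and put $\ell(u)=|\Sigma^{-1/2}(\mathsf Tu-u)|$. Since $|\Sigma^{-1/2}GZ|\le|Z|$, we have $\mu_0\ell^q\le W^q$. By (2) and log-concavity, every interpolating density is at most $\rho$.

The set $\{\ell>b\}$ has mass at most $(W/b)^q$, which gives the last term. Elsewhere we use
$$|\phi(\mathsf Tu)-\phi(u)|\le\int_0^1\ell(u)\,|\Sigma^{1/2}\nabla\phi(\mathsf T_tu)|\,dt.$$
Let $a\rho$ be the image of $\ell\,1(\ell\le b)\,d\mu_0\,dt$ under $(u,t)\mapsto\mathsf T_tu$. The image of $d\mu_0\,dt$ is at most $\rho$. Hence $a\le b$, and Jensen's and Hölder's inequalities give $\int a^r\rho\le\mu_0\ell^r\le m^{1-r/q}W^r$. Finally, $|\Sigma^{1/2}\nabla\phi|\le|G'\nabla\phi|+\sqrt\epsilon\,|\nabla\phi|$, and we let $\epsilon\to0$. ∎

To state the first inequality, draw $X$ from $\mu$ and a match $X^*$ from $\nu$ conditionally on $\gamma'X^*=\gamma'X$. Let $\Pi$ be the projection onto the column space of $\Pi_H\beta$, which has dimension at most $d$. Put
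$$W^2=\int|\Pi(X-X^*)|^2.$$
Thus $W$ is the distance between exactly matched subjects in at most $d$ of the unmatched directions.

**Theorem 1.** *Let $\nu$ have density $e^{-\Psi}$, where $\Psi$ is convex with $L$-Lipschitz gradient. Under (1),*
$$\mu|F|\le\sqrt\kappa\,\big(2+\sqrt{2L}\,W\big)\,\|F\|. \tag{3}$$
*If also $|f_1|,|f_2|\le1$, then for $0<\eta\le1$,*
$$\mu|F|\le C(1+W)\{\|F\|_{(\eta)}+\eta\}. \tag{4}$$

*Proof.* We bound $|\mu F|$, and then apply the bound to the restrictions of $\mu$ to $\{F>0\}$ and $\{F<0\}$. For fixed $\mu$, condition (1) makes $\mu f_1$ and $\mu f_2$ continuous in $L^2(\nu)$. We may therefore take the links to be smooth and compactly supported, keeping their bounds in the case of (4).

Let $U=\beta'X$, and take all conditional expectations under $\nu$. Put
$$\phi(u)=E(f_2\mid U=u),\qquad F_1=f_1-\phi(U),\qquad F_2=\phi(U)-f_2,$$
so that $\|F\|^2=\|F_1\|^2+\|F_2\|^2$. The law $\mu^*$ of $X^*$ satisfies $\mu^*\le\kappa\nu$ and $\mu^*f_2=\mu f_2$. Hence
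$$\mu F=\mu F_1+\mu^*F_2+(\mu-\mu^*)\phi(U). \tag{5}$$
If $\mu$ has mass $m$, the first two terms together are at most $(2\kappa m)^{1/2}\|F\|$ in absolute value.

We next bound the gradient of $\phi$. Let $\rho_\beta$ be the density of $\nu_\beta$. Translating the fiber $\{\beta'x=u\}$ by $z\in\mathbb R^p$ gives
$$\frac{\rho_\beta(u+\beta'z)}{\rho_\beta(u)}=E\{e^{\Psi(X)-\Psi(X+z)}\mid u\}\ge e^{-L|z|^2/2}E(e^{-z'\nabla\Psi}\mid u). \tag{6}$$
The left side is log-concave in $z$, so it is at most $\exp\{-z'E(\nabla\Psi\mid u)\}$. Therefore $\xi=\nabla\Psi-E(\nabla\Psi\mid U)$ satisfies $E(e^{-z'\xi}\mid u)\le e^{L|z|^2/2}$. In particular,
$$E\{(z'\xi)^2\mid u\}\le L|z|^2,\qquad E(|\Pi\xi|^4\mid u)\le C. \tag{7}$$
The same translation in the definition of $\phi$ gives
$$z'\beta\nabla\phi(u)=E(z'\nabla f_2\mid u)-E(f_2\,z'\xi\mid u).$$
Differentiation under the integrals is valid because $e^{-\Psi}$ decays exponentially and $\nabla\Psi$ grows at most linearly. Thus $\nabla\phi$ is continuous and bounded. For $z\in H$ the first term vanishes. With $G=\beta'\Pi_H$, we obtain
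$$G'\nabla\phi(u)=E(F\,\Pi\xi\mid u),\qquad |G'\nabla\phi(u)|^2\le L\,E(F_2^2\mid u). \tag{8}$$

Since $X-X^*\in H$, we have $\beta'(X-X^*)=G\Pi(X-X^*)$. Apply Lemma 1 with $\rho=\kappa\rho_\beta$, $q=2$ and $b=\infty$. By (8), the last term of (5) is at most $\sqrt{\kappa L}\,W\|F\|$ in absolute value. Hence
$$|\mu F|\le\sqrt\kappa\,(\sqrt{2m}+\sqrt L\,W)\|F\|.$$
Both $m$ and $W^2$ are additive in $\mu$, so summing over the two restrictions proves (3).

For (4), bound the first two terms of (5) by $3\kappa\,\nu|F|$. Apply Lemma 1 with $W_1=1+W$ in place of $W$ and $b=W_1\eta^{-1/2}$. By (8), the last term of (5) is at most $\kappa W_1\sup_a\nu(w_a|F|)+2\eta$ in absolute value, where $w_a=a(U)|\Pi\xi|/W_1$. By (7), $\nu w_a^2\le C$ and $\nu w_a^4\le Cb^2/W_1^2=C/\eta$. This proves (4). ∎

The constant in (3) involves neither the dimensions nor the angles between the subspaces. Its linear growth in $W$ is sharp. Take $\nu=N(0,I_2)$, $\mu=N((0,D)',I_2/4)$, $f_1=x_1$ and $f_2=x_1+x_2/D$. Then (1) holds with $\kappa=4$, $W\le CD$, and $\mu|F|\ge D\|F\|$.

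When the support has a boundary, some fibers are very short. The next theorem gives their cost.

**Theorem 2.** *Let $\nu$ be as in (B), and let $\mu$ satisfy (1) and be supported in the ball of radius $D$. If $|f_1|,|f_2|\le1$, then for $0<\eta\le1$,*
$$\mu|F|\le C\sqrt{\log(e/\eta)}\,\{\|F\|_{(\eta)}+\eta\}.$$
*In particular, $\|F\|\le\epsilon\le1$ implies $\mu|F|\le C\epsilon\sqrt{\log(e/\epsilon)}$.*

*Proof.* As before, it suffices to bound $|\mu F|$ for smooth, compactly supported links. After a translation, $K$ contains a ball of radius $r_0$ about the origin.

For $x\in K$, let $\sigma(x)$ be the inradius of the fiber $K\cap(x+H)$ within $x+H$. Let $o(x)$ be its incenter nearest the origin. A fiber with inradius at most $\sigma$ has width, and hence volume, at most $C\sigma$. If $\gamma'x\in(1-t)\gamma'K$, convexity gives $\sigma(x)\ge tr_0$. Such fibers therefore lie over a subset of $\gamma'K$ of volume at most $C\sigma$, and
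$$\nu\{\sigma(X)\le\sigma\}\le C\sigma^2. \tag{9}$$

Draw $X$ from $\mu$. Draw $X^{(1)}$ and $X^{(2)}$ from $\nu$ conditionally on $\beta'X^{(1)}=\beta'X$ and $\gamma'X^{(2)}=\gamma'X$, respectively. Put $V_i=\{X^{(i)}+o(X^{(i)})\}/2$. The laws of $X^{(i)}$ are at most $\kappa\nu$, and those of $V_i$ are at most $2^p\kappa\nu$. Since $f_2$ is constant along $H$,
$$F(X)=F(X^{(1)})-F(V_1)+F(V_2)+\{f_1(V_1)-f_1(V_2)\}. \tag{10}$$
The first three terms contribute at most $C\nu|F|$. Moreover, $\beta'(V_1-V_2)=GZ$, where $G=\beta'\Pi_H$ and $Z=(V_1-X^{(1)})+(X-V_2)$ is a bounded vector in $H$.

For $\sigma=2^j\eta^{1/2}$, $j\ge0$, define the layer
$$E_\sigma=\{2\sigma\le\min_i\sigma(X^{(i)})<4\sigma\}.$$
By (9) it has mass at most $C\sigma^2$, and the mass outside all layers is at most $C\eta$. At most $C\log(e/\eta)$ layers are nonempty. On $E_\sigma$, both $V_i$ lie in the convex set $K_\sigma=\{x:x+\sigma B_H\subset K\}$, where $B_H$ is the unit ball of $H$.

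Rescale a fixed smooth symmetric probability density on $B_H$ to a density $\chi_\sigma$ on $\sigma B_H$, and let $*$ denote convolution along $H$. Define $\phi$ by $\phi(\beta'x)=f_1*\chi_\sigma(x)$. Because $f_2$ is constant along $H$,
$$f_1-\phi(\beta'x)=F-F*\chi_\sigma,\qquad G'\nabla\phi(\beta'x)=F*\nabla\chi_\sigma. \tag{11}$$
Apply Lemma 1 on $E_\sigma$ with $q=4$ and $b=\infty$, taking for $\rho$ the density of $2^p\kappa(\nu|_{K_\sigma})_\beta$. Choose $a$ attaining at least half of the supremum. It satisfies $\int a^r\rho\le C\sigma^2$ for $1\le r\le4$.

Let $\omega$ be the sum of the $\nu$-densities of $V_1$ and $V_2$ on $E_\sigma$. Then $\omega\le C$ and $\nu\omega\le C\sigma^2$. Set
$$w_\sigma=\omega+\omega*\chi_\sigma+\{a(\beta'x)1_{K_\sigma}\}*|\nabla\chi_\sigma|.$$
This function is supported in $K$. By (11), the last term of (10) contributes at most $C\nu(w_\sigma|F|)$ on $E_\sigma$.

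Young's inequality gives $\nu w_\sigma^r\le C\sigma^{2-r}$ for $1\le r\le4$. By Hölder's inequality with exponents $4/3$ and $4$,
$$\nu(w_{\sigma_1}w_{\sigma_2})\le C(\sigma_1/\sigma_2)^{1/2}\qquad(\sigma_1\le\sigma_2).$$
Hence $w=\sum_\sigma w_\sigma$ has $\nu w^2\le C\log(e/\eta)$. Minkowski's inequality gives $\nu w^4\le C/\eta$, and the result follows. ∎

The proof of Theorem 4(iii) will show that the factor $\sqrt{\log(e/\epsilon)}$ cannot be improved.

## 4 Sample estimation

By duality, the inequalities above say that one set of moderate weights can balance two overlapping reductions at once. We therefore compute an estimate for each pair of candidate subspaces. It is accurate if either member of the pair is correct.

Put $\lambda=p\log n/n$. If $\lambda>1$, set $\hat\theta=0$. Otherwise, let $\mathcal N\subset\mathbb V$ be a $\lambda$-net in Frobenius norm with $\log|\mathcal N|\le Cn\lambda$. A *$\beta$-box* is a set $\{x:\beta'x\in I_1\times\dots\times I_d\}$, where the intervals may be unbounded.

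**Step 1.** Accept $\beta\in\mathbb V$ if $\mathbb Q_n(B)\le4\kappa\{\mathbb P_n(B)+28d\lambda\}$ for every $\beta$-box $B$. Retain the points of $\mathcal N$ within distance $\lambda$ of an accepted matrix. If none is retained, set $\hat\theta=0$.

**Step 2.** For each unordered pair of retained points $\alpha_1,\alpha_2$, possibly equal, choose $\hat w\in\mathbb R^n$ to minimize the convex function
$$\sup_{F\in\mathcal F_{\alpha_1}+\mathcal F_{\alpha_2}}\Big|\mathbb Q_nF-\frac1n\sum_iw_iF(X_i)\Big|+\lambda^{1/2}\|w\|_n. \tag{12}$$
Put $\hat\theta(\alpha_1,\alpha_2)=n^{-1}\sum_i\hat w_iY_i$.

**Step 3.** Let $\hat\theta$ be $\min_{\alpha_1}\max_{\alpha_2}\hat\theta(\alpha_1,\alpha_2)$, truncated to $[-1,1]$.

The procedure uses only $d$, $s$ and $\kappa$. As in matching, all weights are computed from the covariates alone.

## 5 Asymptotic study

### 5.1 The upper bound

**Theorem 3.** *Under Assumptions 1–3, for all $n\ge3$,*
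$$E|\hat\theta-\theta|\le CD\sqrt{\frac{p\log n}{n}}\ \text{ in case (A)},\qquad E|\hat\theta-\theta|\le\frac{C\log n}{\sqrt n}\ \text{ in case (B)}.$$

Put $M=D$ in case (A) and $M=\sqrt{\log n}$ in case (B). We must prove the bound $CM\lambda^{1/2}$, and may assume that $M^2\lambda$ is below a small constant. In case (B), translate so that the origin is interior to $K$. In both cases there is a constant $r\in(0,1]$ such that, for all $\alpha\in\mathbb V$, the density $\rho_\alpha$ of $\nu_\alpha$ satisfies
$$\rho_\alpha\le C,\qquad\rho_\alpha\ge c\ \text{ on }[-2r,2r]^d,\qquad\nu(|\alpha'X|_\infty>y)\le Ce^{-cy}. \tag{13}$$

This is immediate in case (B). In case (A), the tail bound is Borell's lemma for log-concave laws. At a mode $u_0$, (6) and Jensen's inequality give $\rho_\alpha(u)\ge\rho_\alpha(u_0)e^{-L|u-u_0|^2/2}$. Integrating gives $\rho_\alpha(u_0)\le C$. The moment bound gives $\rho_\alpha(u_0)\ge c$ and then $|u_0|\le C$, which proves (13).

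Choose $R=C\log(e/\lambda)$ so that the tail bound in (13) is at most $\lambda$ at $y=R$. Step 1 cannot certify exact overlap, so we first weaken that requirement. Call $\beta$ *nearly overlapping* if $Q(B)\le17\kappa\{P(B)+28d\lambda\}$ for every $\beta$-box $B$.

**Lemma 2.** *If $\beta$ and $\gamma$ are nearly overlapping, then with $\eta=\lambda^{1/2}$,*
$$Q|F|\le CM\{\|F\|_{(\eta)}+\eta\}\qquad\text{for all }F\in\mathcal F_\beta+\mathcal F_\gamma.$$

*Proof.* We perturb $Q$ into a measure with exact overlap. Let $a=\min(1,s/d)>1/2$, and choose $\Delta>0$ with $a(1-\Delta)>1/2$. Let $J$ be the least integer with $J\Delta>1/2$, so that $J\Delta<1$. For $1\le j\le J$, put $h_j=\lambda^{(1-j\Delta)/d}$. We may assume $kh_J\le1/2$.

Partition $\mathbb R^d$ into cubes of side $rh_j$. Let $A_j$ be the set of $x$ such that, for both $\alpha\in\{\beta,\gamma\}$, we have $|\alpha'x|_\infty\le R$ and the cube containing $\alpha'x$ has $\nu_\alpha$-mass at least $\lambda$. Summing the near-overlap bound over the lighter cubes and the tails gives
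$$Q(A_j^c)\le C(R/h_j)^d\lambda=CR^d\lambda^{j\Delta}.$$
On $A=\bigcup_jA_j$, let $h(x)=h_j$ for the least $j$ with $x\in A_j$. Then
$$Q(A^c)\le C\eta,\qquad R^s\int_Ah^s\,dQ\le CR^{s+d}\sum_j\lambda^{(j-1)\Delta+a(1-j\Delta)}\le C\eta, \tag{14}$$
because every exponent in the sum is at least $a(1-\Delta)>1/2$.

Let $Z$ be uniform on the ball of radius $r$ in the column space of $(\beta,\gamma)$. For $x\in A$ and $1\le i\le k$, put $x_{[i]}=x+ih(x)(Z-x)$. The bound on $k$th differences of Hölder functions gives
$$|F(x)|\le\sum_{i=1}^k\binom ki|F(x_{[i]})|+C\{Rh(x)\}^s.$$
Let $\mu$ be the average over $i$ of the laws of $X_{[i]}$, where $X\sim Q|_A$ is independent of $Z$. By (14), $Q|F|\le C\mu|F|+C\eta$.

It remains to check (1). Fix $\alpha\in\{\beta,\gamma\}$ and $(i,j)$. Put $t=ih_j$ and
$$B_u=\{v:|u-(1-t)v|_\infty\le2tr\}.$$
The density of $\alpha'Z$ is bounded. Hence $(i,j)$ contributes at most $Ct^{-d}Q_\alpha(B_u)$ to the density of $\mu_\alpha$ at $u$. If this contribution is nonzero, $B_u$ contains a grid cube of $\nu_\alpha$-mass at least $\lambda$, and then $Q_\alpha(B_u)\le C\nu_\alpha(B_u)$.

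For $v\in B_u$, log-concavity and (13) give $\rho_\alpha(u)\ge\rho_\alpha(v)^{1-t}c^t\ge C^{-1}\rho_\alpha(v)$. Thus $\nu_\alpha(B_u)\le Ct^d\rho_\alpha(u)$. Since there are only $kJ$ pairs $(i,j)$, we obtain $\mu_\alpha\le C\nu_\alpha$.

In case (A), the moment bounds give $W\le CD$ for $\mu$, because $\Pi$ has rank at most $d$. So (4) applies. In case (B), Theorem 2 applies. ∎

Call a point of $\mathcal N$ *eligible* if it is within $\lambda$ of a nearly overlapping matrix. This property is not random.

We use two standard facts. First, the sup-norm entropy of $\mathcal G$ on $[-y,y]^d$, $y\ge1$, is at most $Cy^d\epsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Second, suppose a class is bounded by $t$ and has variances at most $v$. Then $\Xi=\sup|\mathbb P_n-P|$ over the class satisfies
$$\Xi\le2E\Xi+C(\sqrt{vz/n}+tz/n) \tag{15}$$
with probability at least $1-e^{-z}$ (Bousquet, 2002).

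**Lemma 3.** *With probability at least $1-Ce^{-n\lambda}$, for all eligible $\alpha_1,\alpha_2$ and all $F\in\mathcal F_{\alpha_1}+\mathcal F_{\alpha_2}$,*
$$|\mathbb Q_nF|\le CM(\|F\|_n+\lambda^{1/2}).$$

*Proof.* Put $z=n\lambda+2\log|\mathcal N|\le Cn\lambda$. It suffices to treat one pair with failure probability $Ce^{-z}$. Write $\mathcal H=\mathcal F_{\alpha_1}+\mathcal F_{\alpha_2}$, a convex symmetric class. Every $g\in\mathcal G$ satisfies
$$|g(\alpha'x)-g(\beta'x)|\le C|(\alpha-\beta)'x|^{1/2}. \tag{16}$$
Moving a matrix by $\lambda$ therefore changes the function by at most $C\lambda^{1/2}$ in $L^2(\nu)$ and $C(D\lambda)^{1/2}$ in $L^1(Q)$. So the conclusion of Lemma 2 holds on $\mathcal H$.

The weights defining $\|\cdot\|_{(\eta)}$ form a convex, weakly compact set. The minimax theorem yields a single nonrandom $w$ with $Pw^2\le L$ and $Pw^4\le L\lambda^{-1/2}$ such that
$$|QF|\le CM(P|wF|+\lambda^{1/2})\qquad(F\in\mathcal H). \tag{17}$$
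Set $w$ to zero where $|w|>t:=\lambda^{-1/3}$, and where either $|\alpha_i'x|_\infty$ exceeds $R$. Each change alters $P|wF|$ by at most $C\lambda^{1/2}$, so (17) persists. Bernstein's inequality gives $\|w\|_n\le C$ with probability at least $1-e^{-z}$.

Cover $\mathcal H$ in sup-norm on $\{w\ne0\}$ at radius $\epsilon=\lambda^{1/12}$, using $N_\epsilon$ functions. Let $F_0$ be the center assigned to $F$. Since $d/s<2$,
$$y:=(z+\log N_\epsilon)/n\le C\lambda R^d\epsilon^{-d/s}\le C\lambda^{5/6}.$$
Also $P(w^2F_0^2)\le4tP|wF|+C\epsilon^2$. By Bernstein's inequality over the cover, with probability at least $1-2e^{-z}$, every $F$ satisfies
$$|(P-\mathbb P_n)|wF_0||\le C\sqrt{(tP|wF|+\epsilon^2)y}+Cty\le\tfrac12P|wF|+C\lambda^{1/2}.$$
For the class of remainders $|wF|-|wF_0|$, symmetrization and Dudley's bound give
$$E\Xi\le Cn^{-1/2}\int_0^\epsilon(R^du^{-d/s})^{1/2}du\le Cn^{-1/2}.$$
By (15), $\Xi\le C\lambda^{1/2}$ with probability at least $1-e^{-z}$. On these events,
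$$P|wF|\le2\mathbb P_n|wF|+C\lambda^{1/2}\le C(\|F\|_n+\lambda^{1/2}). \tag{18}$$

Finally, let $\alpha$ be eligible. Near overlap, (13) and Markov's inequality give $Q(|\alpha'X|_\infty>u+1)\le Ce^{-cu}+C\lambda$. Restricted to $|\alpha'x|_\infty\le R+1$, the class $\mathcal F_\alpha$ thus has $L^2(Q)$ bracketing entropy at most $Cu^{-d/s}\log^d(e/u)$ at every radius $u\le1$. The square root of this bound is integrable, and the omitted region has mass at most $C\lambda$. The bracketing maximal inequality and (15) give $\sup_{\mathcal F_\alpha}|\mathbb Q_n-Q|\le C\lambda^{1/2}$ with probability at least $1-e^{-z}$. Combining this with (17) and (18) proves the lemma. ∎

*Proof of Theorem 3.* A box is an intersection of $2d$ half-spaces. All boxes together therefore cut out at most $(2n+1)^{2d(p+1)}\le n^{6dp}$ subsets of $2n$ points. By the relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-16e^{-n\lambda}$ every box satisfies
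$$P(B)\le2\mathbb P_n(B)+28d\lambda,\qquad\mathbb P_n(B)\le2P(B)+28d\lambda,$$
and likewise for $Q$. Then $\beta_0$ is accepted, and every accepted matrix is nearly overlapping.

Let $\mathcal E$ be the intersection of this event with that of Lemma 3. It depends only on the covariates, and its complement has probability at most $Cn^{-p}$. On $\mathcal E$, Lemma 3 and the minimax theorem give, for each retained pair, weights with $\|w\|_n\le CM$ and imbalance at most $CM\lambda^{1/2}$. The minimizers of (12) obey the same bounds with a larger constant.

Let $\alpha_0$ be a net point within $\lambda$ of $\beta_0$. It is retained on $\mathcal E$, so before truncation
$$\min_\alpha\hat\theta(\alpha,\alpha_0)\le\hat\theta\le\max_\alpha\hat\theta(\alpha_0,\alpha).$$
Write $f=g(\beta_0'x)$ and $f_0=g(\alpha_0'x)$. For every retained $\alpha$,
$$|\hat\theta(\alpha_0,\alpha)-\theta|\le\Big|\frac1n\sum_i\hat w_i\{Y_i-f(X_i)\}\Big|+CM\|f-f_0\|_n+CM\lambda^{1/2}+|\mathbb Q_nf_0-Qf|.$$
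Given the covariates, Hoeffding's inequality bounds the expected maximum of the first term by $CM\{\log(2|\mathcal N|)/n\}^{1/2}$. By (16), the second and fourth terms have expectation at most $CM\lambda^{1/2}$. Outside $\mathcal E$ the error is at most two. ∎

### 5.2 Lower bounds

We first verify the three root-$n$ entries of the table. If $\beta_0$ is known, the weights $dQ_{\beta_0}/dP_{\beta_0}\le\kappa$ balance $\mathcal F_{\beta_0}$ in the population. If $Q\le\kappa P$ and $p$ is fixed, the weights $dQ/dP$ balance $\bigcup_\beta\mathcal F_\beta$. By (13) and (16), either class has bracketing entropy $O\{u^{-d/s}\log^d(e/u)\}$, so the expected sample imbalance is $O(n^{-1/2})$. Minimizing (12) for that class, with $\lambda=1/n$, gives error $O(n^{-1/2})$. For known $\beta_0$ in case (A), the constant depends on neither $p$ nor $D$.

Let $\mathcal R_n=\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|$ be the minimax risk under Assumptions 1, 2 and 3(A).

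**Theorem 4.** *Fix $\iota\in(0,1)$. There are $c>0$ and $n_0$, depending only on $(d,s,\kappa,\iota)$, such that for $n\ge n_0$, $d<p\le n^{1-\iota}$ and $D\ge1$:*

*(i) $\mathcal R_n\ge c\sqrt{p\log n/n}$;*

*(ii) $\mathcal R_n\ge c\min\{D\sqrt{p/(n\log p)},\ (\log p)^{-s}\}$.*

*Both bounds hold even if $P=N(0,I_p)$ and $Q$ is known. Moreover:*

*(iii) Let $d=1$ and $\kappa\ge8$. Let $P$ be uniform on the square $\{|x_2|\le\min(x_1,4-x_1)\}$, and let $Q$ be uniform on the triangle $\{|x_2-3|\le x_1\le1\}$. For this fixed design, the minimax risk under Assumptions 1 and 2 is at least $c\sqrt{\log n/n}$ for all large $n$.*

*Proof.* Take $Y(1)=0$ and $Y(0)\in\{-1,1\}$ with conditional mean $f$. By Le Cam's method, it suffices to find two priors whose values of $\theta$ are separated by the stated order and whose data distributions are within total variation distance $1/2$.

For (i) and (ii), put $q=p-d\ge p/(d+1)$, and let $v$ denote the last $q$ coordinates of $x$. Let $\Omega$ be a positive multiple of $\pi$. Under $Q_0$, take three independent blocks:

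* $x_1$ has density $(1+\cos\Omega x_1)/2$ on $[-1,1]$;
* $(x_2,\dots,x_d)$ is standard normal;
* $v$ is distributed as a vector $V$, chosen below, with $E(VV')\le D^2I$.

Set $Q=(1-\tau)P+\tau Q_0$ with $\tau=\min\{1,(\kappa-1)/26\}$. Then Assumption 3(A) holds. Consider
$$f_\zeta(x)=\delta\cos(\Omega x_1+\zeta'v),\qquad|\zeta|\le\Omega.$$
Let the columns of $\beta_\zeta$ be the unit vector proportional to $(\Omega,0,\zeta)$, followed by $e_2,\dots,e_d$. Then $f_\zeta\in\mathcal F_{\beta_\zeta}$ if $\delta\le c\Omega^{-s}$.

Suppose $|\zeta'V|\le\Omega$. Under $Q_0$, the first reduced covariate then lies in $[-2,2]$ and has density at most $\sqrt2$. This is at most $27$ times the standard normal density, so Assumption 2 holds. Furthermore,
$$Qf_\zeta=(1-\tau)\delta e^{-(\Omega^2+|\zeta|^2)/2}+\tfrac12\tau\delta\,E\cos(\zeta'V). \tag{19}$$

(i) Let $V$ be uniform on the ball of radius $1/\Omega$, so that $Qf_\zeta\ge\tau\delta/4$. Compare $f=0$ with $f_\zeta$, where $\zeta$ is uniform on the ball of radius $\Omega$. For an independent copy $\tilde\zeta$,
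$$0\le P(f_\zeta f_{\tilde\zeta})\le\delta^2e^{-|\zeta-\tilde\zeta|^2/2},\qquad\Pr(|\zeta-\tilde\zeta|\le\Omega^{1/2})\le\Omega^{-q/2}.$$
The chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2=E\{1+P(f_\zeta f_{\tilde\zeta})\}^n\le\Omega^{-q/2}e^{n\delta^2}+\exp(n\delta^2e^{-\Omega/2}).$$
Choose $\Omega=\pi\lceil n^{\iota/(4s)}\rceil$ and $n\delta^2=(q/4)\log\Omega$. Then $\delta\Omega^s\to0$ and $\chi^2\to0$, uniformly in $p\le n^{1-\iota}$. This proves (i).

(ii) Choose an integer $N\le C\log p$ such that $N\ge2+2\log_2q$ and $e^{-\Omega^2/2}\le\tau/2$, where $\Omega=\pi N$. Put $a=\pi/(D\sqrt q)$. If $Na>1$, the claim follows from (i), so assume $Na\le1$.

Let $V=D\sqrt q\,e_J$, with $J$ uniform on $\{1,\dots,q\}$. Let $\zeta_l=aj_l$, where the $j_l$ are independent Binomial$(N,1/2)$ variables. Condition them all to be even under the first prior, and all to be odd under the second. The constraints on $\zeta$ hold. By (19), $\theta\ge\tau\delta/2$ under the first prior and $\theta\le0$ under the second.

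Fix all coordinates of $\zeta$ except $\zeta_l=t$. Write $f_t$ for the resulting regression function. The likelihood ratio against $f=0$ is $\Lambda(t)=\prod_i\{1+Y_if_t(X_i)\}$, an entire function of $t$. For real $t$ and complex $|z|\le1$, the difference $h=f_{t+z}-f_t$ satisfies $|h|\le\delta|z||v_l|e^{|v_l|}$. If $\delta\le1/2$, the Cauchy–Schwarz inequality gives
$$\frac12\sum_{y=\pm1}|1+yf_t+yh|\le\Big(1+\frac{|h|^2}{1-f_t^2}\Big)^{1/2}\le1+|h|^2.$$
Hence $\|\Lambda(t+z)\|_1\le\exp(Cn\delta^2|z|^2)$, where the norm is taken under $f=0$.

Apply Cauchy's formula on the circle of radius $Na$. Switching coordinate $l$ from the even to the odd prior changes the mixture in $L^1$ by at most
$$2^{1-N}\Big\|\sum_j(-1)^j\binom Nj\Lambda(aj)\Big\|_1\le2^{1-N}a^N\sup_t\|\Lambda^{(N)}(t)\|_1\le2^{1-N}e^{Cn\delta^2N^2a^2}.$$
For $\delta=c\min\{D\sqrt{q/(nN)},N^{-s}\}$ with $c$ small, this is at most $2^{1-N/2}$. Switching all $q$ coordinates in turn gives $L^1$ distance at most one. This proves (ii).

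(iii) Let $0\le\sigma\le1/6$ and $u=x_1+\sigma x_2$. Under $P$, the density of $u$ is $u/\{4(1-\sigma^2)\}$ on $[0,2-2\sigma]$. Under $Q$, it is at most $2u/(1-\sigma^2)$ and is supported in $[0,1+4\sigma]\subset[0,2-2\sigma]$. All these directions therefore satisfy Assumption 2.

For small $\sigma>0$, put
$$g(u)=c\sigma^s\arctan(u/\sigma),\qquad f_1=g(x_1),\qquad f_2=g(x_1+\sigma x_2).$$
Both functions satisfy Assumption 1 if $c$ is small. The derivative of $g$ is $c\sigma^{s+1}/(\sigma^2+u^2)$. Since $|x_2|\le x_1$ under $P$ and $2\le x_2\le4$ under $Q$,
$$P(f_2-f_1)^2\le C\sigma^{2s+4}\int_0^4\frac{u^3\,du}{(\sigma^2+u^2)^2}\le C\sigma^{2s+4}\log(1/\sigma),$$
$$Q(f_2-f_1)\ge c\sigma^{s+2}\int_0^1\frac{u\,du}{\sigma^2+u^2}\ge c\sigma^{s+2}\log(1/\sigma).$$
Choose $\sigma\to0$ so that $n\sigma^{2s+4}\log(1/\sigma)$ equals a small constant. The chi-square divergence per control is at most $2P(f_2-f_1)^2$, so the two data distributions are within total variation distance $1/2$. The separation is at least $c\sqrt{\log n/n}$. ∎

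For fixed $D$, Theorems 3 and 4 together give
$$\mathcal R_n\asymp\sqrt{\frac{p\log n}{n}},\qquad d<p\le n^{1-\iota}.$$
For arbitrary $D$, the risk is $\min\{1,D\sqrt{p/n}\}$ up to powers of $\log n$.

The logarithm has two different sources. In (i), polynomially many nearly orthogonal regressions, each with an overlapping reduction, all move $\theta$ in the same direction. In (iii), two regressions suffice, and their disagreement accumulates over the scales near a corner of the support.

## 6 Discussion

Under Assumption 3, the weak common support condition permits nearly parametric accuracy without any overlap of the original covariates. However, the discarded directions are harmless only when they are known. Otherwise their number enters the risk through $\sqrt p$, and their imbalance enters through $D$. This suggests reporting the distance between matched subjects in the discarded directions, alongside the usual overlap plots of the reduced covariates.

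Some questions remain open. In case (B) the extrapolation inequality is sharp, but our risk bounds differ by a factor $\sqrt{\log n}$. For growing $D$, the logarithmic factors in case (A) are not determined. The estimator takes $d$, $s$ and $\kappa$ as given, and it searches a net whose size is exponential in $p$. We have not studied it numerically, and we do not know whether a practical SDR method attains the same rate uniformly.
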